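\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Independent spectral gaps from a stochastic heat equation on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues of the solution operator, at a fixed time, of the stochastic heat equation with multiplicative space-time white noise on a circle, jointly for all twisted periodic boundary conditions. In logarithmic coordinates their moduli leave a doubly indexed family of planar gaps. We prove that the areas of the gaps are independent exponential variables with explicit means, for every time and every strength of the noise. We also prove that the areas and one independent Gaussian variable determine all the eigenvalues. This characterizes the joint law of the eigenvalues up to one deterministic common factor.
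\end{abstract}

{\bf 2020 Mathematics Subject Classification: 60H15, 47B80, 37K10}

\medskip
\textbf{Keywords:} Stochastic heat equation, Floquet spectrum, random matrix, total positivity, action variables.

\section{Stochastic heat flow}

Let $\xi$ be a space-time white noise and let $\beta,\sigma>0$. The It\^o equation
\begin{equation}\label{SHE}
\frac{\partial u}{\partial t}=\beta\frac{\partial^2u}{\partial x^2}+\sigma u\,\xi
\end{equation}
governs the continuum directed polymer and, through $\log u$, the KPZ equation. Pacheco \cite{Pacheco} attached random eigenvalues to it by replacing $\xi$ with a noise that does not depend on time, and obtained them as limits of eigenvalues of tridiagonal matrices. A great deal is now known about that selfadjoint operator, see e.g. \cite{DL}.

Equation (\ref{SHE}) also has eigenvalues of its own, those of the map $u(0,\cdot)\mapsto u(1,\cdot)$. This map is not selfadjoint. On a circle, the related earlier work concerns long times: the leading growth rate \cite{BD,GK}, a replica computation for two non-crossing polymers \cite{DLD}, and numerical work for many \cite{MSK}. We know of no exact description of the spectrum at a fixed time, and our purpose is to give one.

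We take $\xi$ of period one in $x$ and impose the twisted condition
\[
u(t,x+1)=e^{p}u(t,x),\qquad p=\theta+i\varphi\in\mathbb{C}.
\]
Other times and other circles are reached by rescaling $\beta$ and $\sigma$. The Dirichlet condition of \cite{Pacheco} is not treated. Mark in the plane the point $(\theta,\log|w|)$ for every $p$ and every eigenvalue $w$. Without noise the eigenvalues are $e^{\beta(p+2\pi ij)^2}$, $j\in\Z$, and the marks fill the region under a parabola. The noise opens in this region a convex hole, or \emph{gap}, for each $k\geq1$ and $n\in\Z$. Let $A_{k,n}$ be its area. Our main result, Theorem \ref{ThMain}, is that
\[
\frac{2\beta k}{\sigma^2}\,A_{k,n}\quad(k\geq1,\ n\in\Z)
\quad\text{are independent standard exponential variables.}
\]
Theorem \ref{ThRec} shows that these variables carry the whole spectrum. Apart from an independent lognormal factor and a deterministic factor, which we do not compute, all the eigenvalues are recovered from the areas by solving a problem for one holomorphic function in a slit half-plane.

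As in \cite{Pacheco}, we reach the operator through random matrices. Ours are the transfer matrices of the O'Connell--Yor polymer \cite{OY} on a ring, a discretization also used in \cite{CGS}. Their gaps are already exactly independent (Theorem \ref{ThMatrix}).

Several ideas come from elsewhere. Krichever \cite{Krichever} developed the Floquet theory of the heat operator with a smooth periodic potential. The marked region is an amoeba. For finite periodic dimer models its geometry is due to Kenyon, Okounkov and Sheffield \cite{KOS}, and Kenyon and Okounkov \cite{KO} showed that the areas of the holes are coordinates; Lemmas \ref{LemDisp} and \ref{LemUniq} are counterparts of those results. The areas are analogues of the action variables of Hill's equation \cite{FM,KP}, whose spectrum is described by slit domains in \cite{MO}. Gibbs measures were studied in action variables in \cite{MV}. We also use sign counting for cyclic systems \cite{MS}, the factorization method for Lax equations \cite{STS}, and the classical KMS identity, see e.g. \cite{AS}.

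\subsection{The operator and its gaps}

Put $\xi_l(t):=\int_0^t\int_0^1e^{-2\pi ilx}\xi\,dx\,dt'$ and $\lambda_j:=\beta(p+2\pi ij)^2$. The Fourier coefficients of $e^{-px}u$ satisfy
\begin{equation}\label{Fourier}
dv_j=\lambda_jv_j\,dt+\sigma\sum_{j'}v_{j'}\,d\xi_{j-j'} .
\end{equation}

\begin{definition}
$U(p)$ is the operator $v(0)\mapsto v(1)$ on $\ell^2(\Z)$ obtained by iterating the mild form of (\ref{Fourier}). Its eigenvalues, with multiplicity and by decreasing modulus, are $w_1(p),w_2(p),\ldots$ (completed by zeros if necessary).
\end{definition}

The terms of the iteration are indexed by paths $(j_0,\ldots,j_r)$. They are orthogonal for the mean square Hilbert--Schmidt norm, with squared norms
\begin{equation}\label{Chaos}
\sigma^{2r}\int_{t_0+\cdots+t_r=1}\ \prod_{m=0}^re^{2t_m\re\lambda_{j_m}} .
\end{equation}
Locally uniformly in $p$ we have $\re\lambda_j\leq C-j^2/C$, so the sum of (\ref{Chaos}) over the paths with $r$ steps is at most $C^{r+1}/\Gamma(\frac{r+1}2)$. Hence $U$ has a version which is an entire function with Hilbert--Schmidt values. Its spectrum depends only on $e^p$, and is conjugated when $p$ is.

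Let $\kappa:=1/(2\beta)$, and define the sheared noise by $d(\tau\xi)_l:=e^{-2\pi ilt}d\xi_l$. Since $\lambda_j(p+\kappa)=\lambda_j(p)+p+2\pi ij+\beta\kappa^2$,
\begin{equation}\label{Shear}
U(p+\kappa;\xi)=e^{p+\beta\kappa^2}U(p;\tau\xi).
\end{equation}
Put $\zeta:=\xi_0(1)$. Then $e^{-\sigma\zeta}U$ depends only on $(\xi_l)_{l\neq0}$. On these modes $\tau$ is measure preserving and ergodic, because it permutes the space-time Fourier coefficients with infinite orbits.

We now describe the functions that take the place of $\beta p^2$ when there is noise. Let $\Sigma_j:=\{(j-1)\pi<\varphi<j\pi\}$.

\begin{definition}\label{DefDisp}
A \emph{dispersion function} is a function $\omega=h+i\alpha$, holomorphic in each $\Sigma_j$, $j\geq1$, and continuous up to the boundary of each, such that:
\begin{enumerate}
\item[(a)] $\alpha$ is continuous on $\{\varphi\geq0\}$ and vanishes for $\varphi=0$;
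\item[(b)] $h$ is nonincreasing in $\varphi\in(0,\infty)\setminus\pi\Z$;
\item[(c)] for $k\geq1$, the jump $g_k(\theta):=h(\theta,\pi k-)-h(\theta,\pi k+)$ vanishes wherever $\alpha_k(\theta):=\alpha(\theta,\pi k)$ is not in $\pi\Z$;
\item[(d)] for $k\geq 1$, $\alpha_k(\theta)\to\pm\infty$ as $\theta\to\pm\infty$.
\end{enumerate}
With $J_{k,n}:=\alpha_k^{-1}(\pi n)$, its gap $(k,n)$ is the set of $(\theta,y)$ with $\theta\in J_{k,n}$ and $h(\theta,\pi k+)<y<h(\theta,\pi k-)$. The area of the gap is $A_{k,n}:=\int_{J_{k,n}}g_k\,d\theta$.
\end{definition}

By the Cauchy--Riemann equations $\partial_\theta\alpha=-\partial_\varphi h\geq0$, so $J_{k,n}$ is a compact interval or a point. By (c), $\omega$ is holomorphic off the slits $J_{k,n}+i\pi k$, and
\begin{equation}\label{Contour}
A_{k,n}=\oint\omega\,dp
\end{equation}
along a small counterclockwise loop around the slit. The locally Lipschitz function $S(\theta,\varphi):=\int_0^\varphi h(\theta,y)\,dy$ is convex in $\theta$ and concave in $\varphi$, and integration over each strip gives
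\begin{equation}\label{EqS}
\nabla S=(\alpha,h),\qquad \Delta S=-\sum_kg_k(\theta)\,\delta(\varphi-\pi k).
\end{equation}
In particular $h$ determines $\omega$.

\begin{lemma}\label{LemConvex}
The gaps are convex, and $g_k>0$ in the interior of $J_{k,n}$.
\end{lemma}
\begin{proof}
The harmonic function $\partial_\theta\alpha\geq0$ is positive in the strips, as $\alpha_k$ is not constant. By reflection, $\omega$ continues across the interior of the slit from either side, and $\partial_\theta\alpha=0$ there. By Hopf's lemma, $\partial_\theta^2h=\partial_\varphi\partial_\theta\alpha$ is negative at $\varphi=\pi k-$ and positive at $\varphi=\pi k+$. So $g_k\geq0$ is strictly concave there.
\end{proof}

\subsection{The matrix model}\label{SsMatrix}

Let $N\geq3$ and $c\in\R^N$. For a continuous $B:\R/\Z\to\R^N$ put $b:=c+B'$, extend the index periodically, and consider
\begin{equation}\label{OY}
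\psi_x'=\psi_{x+1}+b_x\psi_x,\qquad\psi_{x+N}=z\psi_x\qquad(x\in\Z).
\end{equation}
This is an ordinary differential equation for $e^{-B_x}\psi_x$. In matrix form it reads $\psi'=(T(z)+b)\psi$, where $b$ is diagonal, $T(z):=\sum_{x<N}e_{x,x+1}+ze_{N,1}$, and $e_{x,y}$ are the matrix units. Let $M_t(z)$ be the matrix taking $\psi(t)$ to $\psi(t+1)$, and $M:=M_0$. In this subsection and the next, $w_1(z),\ldots,w_N(z)$ are its eigenvalues by decreasing modulus.

The matrix $M(1)$ is positive. Let $e^\Lambda$ be its Perron eigenvalue and $q(t)$ the corresponding positive solution. Then $\chi_x:=\psi_x/q_x$ solves
\begin{equation}\label{Rates}
\chi_x'=a_x(\chi_{x+1}-\chi_x),\qquad\chi_{x+N}=z\chi_x,
\end{equation}
with periodic rates $a_x:=q_{x+1}/q_x$, and the eigenvalues are divided by $e^\Lambda$. We have $a_1\cdots a_N=1$ and $(\log q_x)'=a_x+b_x$. Therefore $\int_0^1a_x=\Lambda-c_x$, and bounding the oscillation of $\log a_x$ gives
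\begin{equation}\label{RateBound}
\|a\|_\infty\leq C_R\,e^{4\|B\|_\infty}\quad\text{when }\Lambda\leq R.
\end{equation}
Let $\cC_D$ be the set of measurable $a:\R/\Z\to[0,D]^N$ with $\int_0^1(a_1\cdots a_N)^{1/N}\geq1$. It is weak-$*$ compact, since the geometric mean is concave. The solutions of (\ref{Rates}) depend continuously on $a\in\cC_D$, locally uniformly in $(t,z)$. When $\Lambda\leq R$, the time change that makes $\sum a_x$ constant puts our rates in $\cC_D$ for some $D=D(R)$, and keeps the time-one matrix. For the rest of this subsection we work with (\ref{Rates}) for any $a\in\cC_D$.

Let $\var(v)$ count the sign changes of $v\in\R^N$ with zeros ignored, and let $\overline{\var}(v)$ be the largest count obtained by giving signs to the zeros. We need the following result, see \cite[Theorem 1.1 and Corollary 1.12]{Karp}.

\begin{theorem}\label{ThGK}\textbf{(Gantmacher and Krein).}
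If all Pl\"ucker coordinates of an $m$-dimensional subspace $V\subset\R^N$ are positive, then $\overline{\var}\leq m-1$ on $V\setminus\{0\}$ and $\var\geq m$ on $V^\perp\setminus\{0\}$.
\end{theorem}

\begin{lemma}\label{LemReal}
If $(-1)^{m-1}z>0$ and $1\leq m<N$, then $|w_m|>|w_{m+1}|$. Thus, if $(-1)^kz>0$ and $1\leq k<N$, the pair $w_k,w_{k+1}$ has a real spectral plane $\cE_k(z)$. Every nonzero $v\in\cE_k(z)$ has $\var(v)\in\{k-1,k\}$, and
\begin{equation}\label{Sign}
v_x=0\ \Longrightarrow\ v_{x-1}v_{x+1}<0\qquad(x\in\Z).
\end{equation}
The forms $v_x\tilde v_{x+1}-v_{x+1}\tilde v_x$ on $\cE_k(z)$ are nonzero and define the same orientation.
\end{lemma}
\begin{proof}
On the $m$-th exterior power, (\ref{Rates}) moves $m$ particles around a ring with exclusion. The rates are the $a_x$, with a factor $(-1)^{m-1}z$ on one bond. This system is irreducible, and all the rates are positive on a set of times of positive measure. So all $m\times m$ minors of $M(z)$ are positive. By the Perron--Frobenius theorem $|w_m|>|w_{m+1}|$, and the leading $m$-dimensional spectral subspaces of $M$ and of its transpose satisfy the hypothesis of Theorem \ref{ThGK}.

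Taking $m=k\pm1$ (the cases $m=0,N$ are trivial), we get $k-1\leq\var(v)\leq\overline{\var}(v)\leq k$. Two adjacent zeros, or a zero between equal signs, would give $\overline{\var}-\var\geq2$. As the sites can be relabelled cyclically, (\ref{Sign}) follows. In particular $(v_x,v_{x+1})$ are coordinates on the plane. To compare two consecutive forms, choose $v$ vanishing at their common index.
\end{proof}

Put $\gamma(v):=\arg(v_2+iv_1)$. Changes of $\gamma$ along a path refer to a continuous lift.

\begin{lemma}\label{LemSlow}
Let $v(s)$, $s\in I$, be a continuous path of real sequences satisfying (\ref{Sign}). Suppose that $v_1,\ldots,v_N$, each multiplied by a positive function of $s$, solve $y'=L(s)y$ with $\int_I\|L\|_\infty\leq1/4$. Then $\gamma(v)$ changes by less than $2\pi N$ over $I$.
\end{lemma}
\begin{proof}
The coordinate $y_x$ of largest initial modulus does not vanish on $I$, so $\arg(v_{x+1}+iv_x)$ changes by less than $\pi$. By (\ref{Sign}), $v_{j+1}+iv_j$ is never a positive multiple of $-i(v_j+iv_{j-1})$. Hence the difference of two consecutive arguments changes by less than $2\pi$.
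\end{proof}

\begin{lemma}\label{LemDisp}
For $p\in\Sigma_j$, $j\leq N$, the eigenvalue $w_j(e^p)$ is simple. The ratios $r_x:=\chi_{x+1}/\chi_x$ of its eigenvector satisfy $\im r_x>0$ and $\sum_{x=1}^N\log r_x=p$. Moreover $w_j(e^p)=e^{\omega(p)}$, where $\omega$ satisfies Definition \ref{DefDisp} on these $N$ strips with (d) replaced by
\[
\alpha_k(-\infty)=0,\qquad\alpha_k(+\infty)=+\infty\qquad(1\leq k<N).
\]
The function $\alpha$ is jointly continuous in $(a,p)$, and $\alpha_k(\theta)$ is the long-time mean speed of $\gamma$ along any nonzero solution starting in $\cE_k((-1)^ke^\theta)$.
\end{lemma}
\begin{proof}
\emph{Rational angles.} Let $z\notin\R$ with $z^d>0$, and let $\chi$ be an eigenvector. Regard the system as one with $dN$ sites and multiplier $z^d$. Then $\chi$ and $\bar\chi$ are independent eigenvectors whose eigenvalues have equal modulus. By Lemma \ref{LemReal}, $\re\chi$ and $\im\chi$ span one of the planes $\cE_m$ of the large system, with $m$ even. So the eigenvalue is simple for $M(z)$, and all the $\im r_x$ are nonzero and of one sign.

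Put $\Phi:=\sum_{x=1}^N\arg r_x\in(-N\pi,N\pi)$. A generic vector of the plane changes sign $d|\Phi|/\pi$ times around the large ring. This number is even, so it equals $m$. Consequently, for fixed $|z|$ and rational angles, $|w|$ is a strictly decreasing function of $|\Phi|$, and different eigenvalues of $M(z)$ have different $\Phi$. Since $\Phi\equiv\arg z$ modulo $2\pi$, there are exactly $N$ possible values, one with $|\Phi|$ in each interval $((j-1)\pi,j\pi)$. That value belongs to $w_j$.

\emph{All angles.} The $r_x$ are meromorphic on the normalization of the curve $\det(M(z)-w)=0$ over $\{\im z>0\}$. Off a discrete set they are finite and nonzero, and by density they lie in a common closed half-plane, upper or lower. They are not all real, their product being $z$. So the half-plane is constant on each component of the curve, and by the open mapping theorem the $r_x$ take values in its interior. Then $\Phi-\arg z$ is constant on each component. As $\Phi$ separates the points over a rational angle, each component has one sheet. The ordering of the moduli extends from rational angles, and it stays strict by the maximum principle. This proves the first two sentences of the lemma, and (b).

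The same holds from every starting time, so $\chi_x(t)$ never vanishes. We define
\begin{equation}\label{DefOmega}
\omega(p):=\int_0^1\frac{\chi_x'}{\chi_x}\,dt=\int_0^1a_x(r_x-1)\,dt ,
\end{equation}
which does not depend on $x$.

\emph{Boundary values.} Since $r_1$ is periodic and $\im r_1>0$, $\alpha$ is the increase of $\arg(\chi_2+i\chi_1)$ over a period. Let $(a,p)$ converge, with $\varphi\to\pi k$, and pass to a limit of normalized eigenvectors. For $k=0,N$ the limit is a multiple of a real solution without zeros, and $\alpha\to0$. For the other $k$ it lies in the complexification of $\cE_k$. It is either a multiple of a real solution $v$, or it has $\im r_1>0$. In the second case take $v=\re\chi$, for which
\begin{equation}\label{Orient}
2(v_2+iv_1)=\chi_1(r_1+i)+\bar\chi_1(\bar r_1+i),\qquad|\bar r_1+i|<|r_1+i| .
\end{equation}
In both cases $\chi_2+i\chi_1$ has no zero, and $\alpha$ tends to the mean speed of $\gamma(v)$. That speed is the same for all solutions of a planar linear system. This proves the last sentence of the lemma, and (a). If $\alpha_k\notin\pi\Z$, then $w_k,w_{k+1}$ are complex conjugates, which gives (c).

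\emph{Limits.} After dividing $\chi_x$ by $|z|^{x/N}\exp(-\int_0^ta_x)$, the coefficients of (\ref{Rates}) are $O(|z|^{1/N})$ over any fixed number of periods. So $\alpha_k(-\infty)=0$ by Lemma \ref{LemSlow}. If $\alpha_k$ were bounded, then $S(\theta,\pi k)=O(\theta)$ as $\theta\to+\infty$. Now $S(\theta,0)=0$, and $S(\theta,N\pi)=\pi\log\det M$ is constant. Concavity gives $S=O(\theta)$ for all $\varphi$. Since $S$ extends harmonically to $|\varphi|<\pi$, we would get $h(\theta,0)=O(\theta)$. But averaging (\ref{DefOmega}) over $x$, and comparing arithmetic and geometric means, gives $h(\theta,0)\geq e^{\theta/N}-D$.
\end{proof}

Thus (\ref{OY}) has gaps $(k,n)$ for $1\leq k<N$ and $n\geq1$. Formulas (\ref{Contour}) and (\ref{EqS}) and Lemma \ref{LemConvex} apply to it.

\subsection{Independence of the gaps}

Let $\cB$ be the space of mean zero functions in $W^{1/3,4}(\R/\Z;\R^N)$. It lies between $H^1$ and the continuous functions, and the fourth power of its norm is smooth. Let $\mu$ be the Gaussian measure on $\cB$ under which the $B_x'$ are independent white noises of variance $\rho>0$, with their constant modes removed.

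\begin{theorem}\label{ThMatrix}
Let $N\geq3$ be odd and $c\in\R^N$. Under $\mu$ the areas $A_{k,n}$ of (\ref{OY}), $1\leq k<N$, $n\geq1$, are independent exponential variables with means $\rho/n$.
\end{theorem}

The proof pairs each area with an angle. Let $l=(k,n)$ and suppose that $A_l>0$. Let $\theta_l:=A_l^{-1}\oint(p-i\pi k)\omega\,dp$ be the abscissa of the centroid of the gap, and $z_l:=(-1)^ke^{\theta_l}$. By Lemma \ref{LemConvex}, $w_k(z_l)$ is real and simple. With $\psi$ its real eigenvector at time $0$, put
\[
\gamma_l:=\gamma\big((\psi_x/q_x)_x\big)\in\R/\pi\Z .
\]
For a function $G$ on $\cB$, we write $\nabla G$ for its $L^2$ gradient with respect to $b$, and $\dot G:=\frac{d}{dt}G(B(\cdot+t))|_{t=0}$.

\begin{lemma}\label{LemSmooth}
The functions $\Lambda$ and $A_l$ are real analytic on $\cB$, and $\gamma_l$ is real analytic on $\{A_l>0\}$. If $G$ is one of them, $\nabla G$ is analytic with values in $C^1(\R/\Z;\R^N)$, $\dot G$ is continuous, and
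\begin{equation}\label{GradBound}
\|\nabla G\|_{C^1}+|\dot G|\leq C_R\,e^{4\|B\|_\infty}
\end{equation}
on $\{\Lambda\leq R\}$, or on $\{\Lambda\leq R,\ A_l\geq1/R\}$ if $G=\gamma_l$. Moreover $A_l>0$ almost surely.
\end{lemma}
\begin{proof}
Fix $a\in\cC_D$ and a loop as in (\ref{Contour}). By continuity of $\alpha$, the same loop serves for nearby rates. Only simple eigenvalues enter the definitions. So locally $G=\Psi(M)$, where $\Psi$ is analytic on an open set of bounded holomorphic matrix functions on a large disc. The function $\Psi$ is invariant under conjugation by positive diagonal matrices, and a positive scalar factor changes it at most by a constant. We may therefore differentiate it at the time-one matrix $\hat M$ of (\ref{Rates}). By compactness of $\cC_D$, or of $\cC_D\cap\{A_l\geq1/R\}$, finitely many such $\Psi$ with bounded differentials suffice.

If $Y(t,t')$ is the propagator of (\ref{Rates}) and $L_a$ its coefficient matrix, then
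\[
\nabla_xG(t)=d\Psi\big(Y(1,t)e_{x,x}Y(t,0)\big),\qquad
\dot G=d\Psi\big([L_a(0),\hat M]\big).
\]
The values of $\nabla_xG$ at $t=0$ and $t=1$ agree, by the invariance of $\Psi$. The propagators are bounded in terms of $R$, so (\ref{RateBound}) gives (\ref{GradBound}).

The zero set of a nonzero analytic function on $\cB$ is $\mu$-null, as one sees by restricting it to lines in a countable dense set of Cameron--Martin directions. It remains to find one $B$ with $A_l>0$. At $B=0$ and $\theta\in J_l$, the real matrix $T(z)+c$ has the eigenvalue $\omega$ with imaginary part $\pi n$. Let $\psi,\tilde\psi$ be right and left eigenvectors with $\tilde\psi\cdot\psi=1$. Then $\psi,\bar\psi$ span the complexified $\cE_k$, on which $M$ is scalar. Choose $x$ with $\tilde\psi_x\psi_x\neq0$ and add $2\varepsilon\cos(2\pi nt)$ to $b_x$. In this basis the first variation of $M$ is off-diagonal, and the double eigenvalue splits into $e^\omega(1\pm\varepsilon|\tilde\psi_x\psi_x|+o(\varepsilon))$. So a gap opens, and by continuity of $\alpha$ its label is $l$.
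\end{proof}

Let $X_G:=\nabla G-\int_0^1\nabla G$. This is a vector field on $\cB$ which moves $b$ with velocity $\partial_t\nabla G$. As a derivation, $X_GF=\int\nabla F\cdot\partial_t\nabla G\,dt=-X_FG$.

\begin{lemma}\label{LemKMS}
The identity $\E[X_GF]=-\rho^{-1}\E[F\dot G]$ holds in the following cases.
\begin{enumerate}
\item[(i)] $G=\gamma_l$, and $F$ is a smooth function of $\Lambda$ and finitely many areas, bounded with bounded derivatives, and supported in $\{\Lambda\leq R,\ A_l\geq1/R\}$.
\item[(ii)] $G=\Lambda$ or $A_l$, and $F$ is smooth on $\cB$ with bounded support and bounded differential.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi_m$ be the projection on frequencies at most $m$. On its range, the field that moves $b$ with velocity $\partial_t\Pi_m\nabla G$ has zero divergence, because $\partial_t$ is antisymmetric and the Hessian of $G$ is symmetric. Gaussian integration by parts gives, with everything evaluated at $\Pi_mB$,
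\[
\E\int\nabla F\cdot\partial_t\Pi_m\nabla G\,dt
=\rho^{-1}\E\Big[F\int B'\cdot\partial_t\nabla G\,dt\Big]=-\rho^{-1}\E[F\dot G].
\]
Almost surely $\Pi_mB\to B$ in $\cB$, and $\sup_m\|\Pi_mB\|_\infty$ has Gaussian tails. By Lemma \ref{LemSmooth} and dominated convergence we can let $m\to\infty$.
\end{proof}

\begin{lemma}\label{LemFlow}
For $G=\Lambda$ or $G=A_j$, the field $X_G$ has a global flow, which preserves the dispersion function and the measure $\mu$.
\end{lemma}
\begin{proof}
If $P(t,z)$ is the spectral projection of $M_t(z)$ for a simple eigenvalue $w$, then $\nabla\log w=\diag P$. For $G=\Lambda$, let $\Gamma$ be a small circle around $z=1$ and put $K:=zP/(z-1)$, with $w=w_1$. For $G=A_j$, let $\Gamma$ be the image in the $z$-plane of a small symmetric loop around the slit, and put $K:=\pi i(P-\tilde P)$. Here $P$ belongs to $e^\omega$ and $\tilde P$ to the other eigenvalue of the pair, so $P+\tilde P$ is holomorphic inside $\Gamma$. In both cases $K(t,\bar z)=\overline{K(t,z)}$. Define
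\[
C(t,z):=\frac1{2\pi i}\oint_\Gamma\frac{K(t,z')}{z'-z}\,dz',\qquad
K_0:=C(t,0),\qquad V:=C-K_0^-,
\]
where $^-$ takes the strictly lower triangular part. Then $\nabla G=\diag K_0$, by (\ref{Contour}) or Cauchy's formula, and $V$ is real for real $z$.

Suppose that $B$ is smooth. From $\partial_tK=[T+b,K]$ we get
\[
\partial_tC-[T(z)+b,C]=\Big[e_{N,1},\frac1{2\pi i}\oint_\Gamma K\,dz'\Big]=:Z,
\]
and $Z$ is lower triangular. Take the lower triangular part of this identity at $z=0$. Since $[e_{N,1},K_0^-]=0$, it reads
$\partial_tK_0^--[T(z)+b,K_0^-]=Z-\partial_t\diag K_0$. Subtracting,
\[
\partial_tV-[T(z)+b,V]=\partial_t\nabla G .
\]
By variation of constants, the derivative of $M_t$ along $X_G$ is therefore
\begin{equation}\label{Lax}
\partial_sM_t(z)=[V(t,z),M_t(z)] .
\end{equation}
This extends to all $B\in\cB$ by continuity. So the flow preserves the eigenvalues, and in particular $\Lambda$. The formula for $\nabla G$ in the proof of Lemma \ref{LemSmooth} bounds $\|\nabla G\|_\infty$ in terms of $\Lambda$ alone. Hence $\|B\|_\infty$ grows at most linearly, and by (\ref{GradBound}) the flow $\phi_s$ is global.

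Let $F$ be smooth with bounded differential, and supported in a small ball. By compactness of an orbit segment, the functions $F\circ\phi_s$ satisfy Lemma \ref{LemKMS}(ii) uniformly for $s$ in a given bounded interval, if the ball is small enough. As $\dot G=0$, we get $\frac{d}{ds}\E[F\circ\phi_s]=0$. Such $F$ determine a measure on $\cB$, so $\mu$ is preserved.
\end{proof}

\begin{lemma}\label{LemWind}
Let $l=(k,n)$ and $A_l>0$.
\begin{enumerate}
\item[(i)] The flow of $X_{A_j}$ has period $2$. Over one period, $\gamma_l$ increases by $2\pi$ if $j=l$, and by $0$ otherwise.
\item[(ii)] If $k$ is odd, $\gamma_l$ changes by at most a constant $C_N$ in unit time along the flow of $X_\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along the flow, solve $\partial_sH=VH$ with $H(0)=I$, for each $t$ and $z\notin\Gamma$. By (\ref{Lax}), $H(s)$ conjugates the initial $M_t$ to the current one, and likewise for $K$.

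(i) The boundary values of $V$ on $\Gamma$ satisfy $V_{\rm in}-V_{\rm out}=K$. Therefore
\begin{equation}\label{Factor}
H_{\rm in}(s)=H_{\rm out}(s)\exp(sK|_{s=0})\quad\text{on }\Gamma .
\end{equation}
Since $e^{2K}=I$, the function $H(2)$ is entire in $z$. It is bounded, hence constant. At $z=\infty$ it is lower triangular with unit diagonal. At $z=0$ it is upper triangular with diagonal $\exp\int_0^2\nabla A_j\,ds$. So $H(2)=I$ and $\int_0^2\nabla A_j\,ds=0$, which is the periodicity.

Take $t=0$, $z=(-1)^ke^\theta\notin\Gamma$ and $0\neq v\in\cE_k(z)$. The loop $H(s)v$, $0\leq s\leq2$, stays in the current plane $\cE_k(z)$. So $\gamma$ has a winding number along it, which is independent of $v$ and locally constant in $\theta$. It is not affected by dividing the coordinates by $q_x$.

We have $V=-K_0^-+O(1/z)$ at infinity and $V=K_0-K_0^-+O(z)$ at zero. In both limits, dividing the coordinate $x$ by $|z|^{x/N}$ makes the off-diagonal entries of $V$ tend to zero. The diagonal is bounded and can be removed by positive factors. Lemma \ref{LemSlow}, applied over $N$ periods, shows that the winding number is zero for large $|\theta|$.

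Now let $z$ cross $\Gamma$, and use (\ref{Factor}). If the first index of $j$ is not $k$, then $K$ vanishes on $\cE_k(z)$ and nothing changes. If it is $k$, write $v=\re\psi$ with $\psi$ an eigenvector for $e^\omega$. Then $e^{sK}v=\re(e^{i\pi s}\psi)$, which makes one positive turn by (\ref{Orient}). So the winding number is $1$ inside $\Gamma$ and $0$ outside. Take $z=z_l$.

(ii) Now $z_l<0$ and $V=P/(1-z_l)-P^-$, with $P=P(0,1)$. Let $Q:=\diag q(0)$. The matrix $Q^{-1}PQ$ is stochastic, so $\|Q^{-1}VQ\|_\infty\leq2$. At $z=1$ we have $V=P+\partial_zP-P^-$. Hence, up to a multiple of $q$,
\[
\partial_sq=\partial_zq-P^-q,
\]
where $q(z)$ is the Perron vector of $M(z)$ with fixed first coordinate. By Lemma \ref{LemDisp}, the derivatives $\partial_p\log r_x$ at $p=0$ are nonnegative with sum one. So $0\leq\partial_zq_x/q_x\leq1$, and also $0\leq(P^-q)_x/q_x\leq1$. Up to a positive scalar factor, $Q^{-1}Hv$ thus solves a linear equation whose matrix has norm at most $4$. Apply Lemma \ref{LemSlow} on intervals of length $1/16$.
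\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMatrix}]
Let $\mathcal J$ be a finite set of labels, $A=(A_j)_{j\in\mathcal J}$ and $f\in C_c^\infty((0,\infty)^{\mathcal J})$. Let $\eta$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Take $l=(k,n)\in\mathcal J$ with $k$ odd. Lemma \ref{LemKMS}(i), with $F=f(A)\eta(\Lambda/R)$, gives
\[
\sum_{j}\E[\eta\,\partial_jf\;X_{A_j}\gamma_l]+\frac1R\,\E[\eta'f\;X_\Lambda\gamma_l]
=\frac1\rho\,\E[\eta f\;\dot\gamma_l].
\]
All the integrands are integrable by (\ref{GradBound}). The flows of Lemma \ref{LemFlow} and the time translations preserve $A$, $\Lambda$ and $\mu$. So each derivative of $\gamma_l$ may be replaced by its average along the corresponding orbit. By Lemma \ref{LemWind}, the average is $\pi\delta_{jl}$ for $X_{A_j}$, and is bounded by $C_N$ for $X_\Lambda$. By Lemma \ref{LemDisp} it is $\pi n$ for the translations. Letting $R\to\infty$,
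\begin{equation}\label{Stein}
\E[\partial_lf(A)]=\frac n\rho\,\E[f(A)].
\end{equation}

For even $k$, note that $(-1)^x\overline{\psi_x(-t)}$ solves (\ref{OY}) with potential $-b(-t)$. This substitution takes $(p,\omega)$ to $(\bar p+iN\pi,-\bar\omega)$, so it exchanges the gaps $(k,n)$ and $(N-k,n)$. It preserves $\mu$ and changes $c$ to $-c$. As $N-k$ is odd, (\ref{Stein}) holds for every $l\in\mathcal J$.

Hence the law of $A$ on the open orthant has density proportional to $\exp(-\sum nA_{k,n}/\rho)$. By Lemma \ref{LemSmooth}, the open orthant has full mass.
\end{proof}

\subsection{Convergence of the gaps}

We return to the operator $U(p)$. Dispersion functions are extended to the lower half-plane by $\omega(\bar p)=\overline{\omega(p)}$.

\begin{theorem}\label{ThMain}
Let $\beta,\sigma>0$. Almost surely there is a unique dispersion function $\omega$ such that, for all $p$ with $\varphi\notin\pi\Z$, the nonzero eigenvalues of $U(p)$ are simple and equal to
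\[
e^{\omega(p+2\pi ij)},\qquad j\in\Z .
\]
Its areas $A_{k,n}$, $k\geq1$, $n\in\Z$, are independent exponential variables with
\[
\E A_{k,n}=\frac{\sigma^2}{2\beta k}.
\]
\end{theorem}

For $\varphi\in\pi\Z$, which includes the periodic boundary condition, the eigenvalues are given by the one-sided limits of the same expression.

For odd $N$ put $m:=\lfloor2\beta N\rfloor$, $\nu:=Nm$ and $\rho:=\sigma^2N$. The processes
\[
W_x(t):=\sigma\sum_{|l|<N/2}\int_0^te^{2\pi il(x/N+mt')}\,d\xi_l(t'),\qquad x=1,\ldots,N,
\]
are independent real Brownian motions of variance $\rho$. Consider (\ref{OY}) with $b=W'$ on $[0,1]$ and $z=\nu^Ne^p$. Substitute
\[
\psi_x(t)=\nu^xe^{px/N}e^{(\nu+\rho/2+mp)t}\sum_{|j|<N/2}e^{2\pi ij(x/N+mt)}v_j(t),
\]
and let $U_N(p)$ be the map $v(0)\mapsto v(1)$, extended by zero to $\ell^2(\Z)$. Since $m$ is an integer, its nonzero eigenvalues are those of $e^{-\nu-\rho/2-mp}M(\nu^Ne^p)$. They are described by the function of Lemma \ref{LemDisp} with $p$ translated, and with $mp$ and a real constant subtracted. Call it $\omega^N=h^N+i\alpha^N$. Its gap $(k,n)$ has the area of the gap $(k,n+mk)$ of (\ref{OY}). Conditioning on $c=W(1)$, Theorem \ref{ThMatrix} shows that these areas are independent exponential variables, with
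\begin{equation}\label{MeanN}
\E A^N_{k,n}=\frac{\sigma^2N}{n+mk}\longrightarrow\frac{\sigma^2}{2\beta k}.
\end{equation}

\begin{lemma}\label{LemConv}
Along a subsequence, almost surely $U_N(p)\to U(p)$ in Hilbert--Schmidt norm, locally uniformly in $p$.
\end{lemma}
\begin{proof}
In It\^o form, the $v_j$ solve (\ref{Fourier}) with two changes. First, $\lambda_j$ is replaced by
\[
\lambda_j^N=\nu\Big(e^{(p+2\pi ij)/N}-1-\frac{p+2\pi ij}N\Big)\longrightarrow\lambda_j .
\]
Second, when $|j-j'|>N/2$ the noise index is reduced modulo $N$, and the noise is multiplied by a deterministic phase. The terms of the iteration are still orthogonal, and their squared norms are given by (\ref{Chaos}) with $\lambda^N$. Each term converges to the corresponding term of $U$. Also $\re\lambda^N_j\leq C-j^2/C$ for $|j|<N/2$, uniformly for large $N$ and bounded $p$. So $\E\|U_N(p)-U(p)\|_{HS}^2\to0$, with a locally uniform bound. Integrate over discs and use the mean value property.
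\end{proof}

We keep to this subsequence. The eigenvalues of $U_N$ then converge, with multiplicity, and $|w_j^N|\to|w_j|$ locally uniformly.

\begin{lemma}\label{LemNonzero}
Almost surely $w_j(p)\neq0$ for all $j$ and $p$.
\end{lemma}
\begin{proof}
The function $u_k^N:=\log|w_1^N\cdots w_k^N|$ is the logarithm of the spectral radius of an exterior power, so it is subharmonic. Its limit $u_k$ is subharmonic or identically $-\infty$. We exclude the second case by induction on $k$.

The operator $U(0)$ is a product of two independent Hilbert--Schmidt operators, one for each half of the time interval. So it has a trace, whose mean is $\sum_je^{\lambda_j}>0$. By Lidskii's theorem the event $\{u_1\equiv-\infty\}$ has probability less than one. By (\ref{Shear}) and ergodicity, it has probability zero.

Suppose that $u_k\not\equiv-\infty$. Then the $u_k^N$ are bounded in $L^1_{\rm loc}$. So are the convex functions $S^N(\theta,\pi k)=\int_0^\pi u_k^N(\theta+i\varphi)\,d\varphi$, and hence their derivatives $\alpha^N_k$ are locally bounded. Thus
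\[
\int_0^1g_k^N\,d\theta\leq\sum_{|n|\leq n_0}A^N_{k,n}
\]
for some random $n_0$ independent of $N$. By (\ref{MeanN}) and Fatou's lemma, almost surely the right side has a finite lower limit for every $n_0$. Now $g_k^N=\log|w^N_k/w^N_{k+1}|$ on the line $\varphi=\pi k$, and the subharmonic function $u_k$ is finite almost everywhere on any line. By Fatou's lemma again, $w_{k+1}\not\equiv0$. This completes the induction.

In $\Sigma_j$ the harmonic functions $h^N=\log|w_j^N|$ are locally bounded above, and they have a finite limit at some point. By Harnack's inequality $w_j\neq0$ in $\Sigma_j$. By (b), the values of $h^N$ on the closure of $\Sigma_j$ are bounded below by values in $\Sigma_{j+1}$. So $w_j\neq0$ on the closed strip, which covers all twists up to conjugation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
By Lemma \ref{LemNonzero}, $h^N\to h:=\log|w_j|$ locally uniformly on the closure of $\Sigma_j$. Near a point $p_0$ of that closure and for large $N$, the continuous function $e^{\omega^N}$ stays close to a finite set of nonzero eigenvalues of $U(p_0)$, hence to one of them. So the $\omega^N$ are equicontinuous on each closed strip, and by (a) they are locally bounded. Any limit point satisfies (a)--(c), and by (\ref{EqS}) it is determined by $h$. Therefore $\omega^N\to\omega$ locally uniformly on each closed strip.

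By (\ref{Shear}) and (\ref{EqS}), the function $\alpha_k(\cdot+\kappa)-\pi k$ has the law of $\alpha_k$. The laws of the monotone limits $\alpha_k(\pm\infty)$ are then invariant under a translation, which forces (d). As in Lemma \ref{LemConvex}, $h$ is strictly decreasing in $\varphi$. So the numbers $e^{\omega(p+2\pi ij)}$ have distinct moduli, and being the limits of the eigenvalues of $U_N(p)$ they are the nonzero eigenvalues of $U(p)$. Uniqueness holds because the eigenvalues and (b) determine $h$.

Let $f$ be continuous with support in $(\pi(n-1),\pi(n+1))$ and $f(\pi n)=1$. By (c), (d) and the monotonicity of $\alpha_k^N$, almost surely
\[
A^N_{k,n}=\int f(\alpha_k^N)g_k^N\,d\theta\longrightarrow\int f(\alpha_k)g_k\,d\theta=A_{k,n}.
\]
The joint law now follows from (\ref{MeanN}).
\end{proof}

\subsection{Recovery of the eigenvalues}

For a dispersion function put $(\tau\omega)(p):=\omega(p+\kappa)-p-\beta\kappa^2$. This is the translation of $\omega(p)-\beta p^2$ by $\kappa$. It is again a dispersion function, with areas $(\tau A)_{k,n}:=A_{k,n+k}$. Call a random dispersion function \emph{admissible} if its law is invariant under $\tau$ and its areas have the law of Theorem \ref{ThMain}. By (\ref{Shear}), the function $\omega$ of that theorem is admissible.

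\begin{theorem}\label{ThRec}
There is a measurable map $\Omega$, commuting with $\tau$, which assigns to almost every family $A$ a dispersion function with areas $A$, and such that the function of Theorem \ref{ThMain} satisfies
\[
\omega=\sigma\zeta+\Omega(A)\quad\text{almost surely}.
\]
Here $\zeta$ is standard normal and independent of $A$. Every admissible $\tilde\omega$, with areas $\tilde A$, equals $\Omega(\tilde A)$ plus a real random constant. In particular, the first two properties determine $\Omega$ up to a deterministic real constant.
\end{theorem}

For a process $Y$ whose law is invariant under translation by $\kappa$, write $\langle Y\rangle:=\kappa^{-1}\E\int_0^\kappa Y(\theta)\,d\theta$.

\begin{lemma}\label{LemMean}
An admissible function has $\langle\partial_\theta\alpha(\cdot,\varphi)\rangle=2\beta\varphi$ for $0<\varphi\notin\pi\Z$, and $\langle g_k\rangle=\sigma^2$.
\end{lemma}
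\begin{proof}
As $L\to\infty$ in $\kappa\Z$, stationarity gives $\alpha(L,\varphi)/L\to2\beta\varphi$ in probability. So $[0,L]$ meets about $2\beta kL$ consecutive intervals $J_{k,n}$, and the law of large numbers gives $L^{-1}\int_0^Lg_k\to\sigma^2$ in probability. Apply the ergodic theorem to the nonnegative processes $\partial_\theta\alpha$ and $g_k$.
\end{proof}

Integrating $\partial_\varphi h=-\partial_\theta\alpha$ and adding the jumps, we obtain the

\begin{corollary}\label{CorMean}
For $0<\varphi\notin\pi\Z$ we have $\langle h(\cdot,0)-h(\cdot,\varphi)\rangle=\beta\varphi^2+\sigma^2\lfloor\varphi/\pi\rfloor$. In particular, averaging over the noise and over real $p\in[0,\kappa]$,
\[
\big\langle\log|w_1/w_j|\big\rangle=4\pi^2\beta\lfloor j/2\rfloor^2+(j-1)\sigma^2,\qquad j\geq1 .
\]
\end{corollary}

\begin{remark}
At $\varphi=\pi$ the corollary gives $\langle\log|w_1w_2|(\cdot+i\pi)-2\log w_1\rangle=-2\pi^2\beta-\sigma^2$. This identity at a fixed time agrees with the difference of the long-time replica formulas for two polymers and for one in \cite[(1.21), (1.22)]{DLD}.
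\end{remark}

\begin{lemma}\label{LemMax}
Let $\omega,\tilde\omega$ be dispersion functions with the same areas. Let $f:=(S-\tilde S)/\varphi$, extended continuously by $h-\tilde h$ at $\varphi=0$. In a rectangle $[0,L]\times[0,\varphi_0]$, every component of $\{f>y\}$ or of $\{f<y\}$ meets the top or a vertical side.
\end{lemma}
\begin{proof}
For each $n$, take the area of the part of the gap $(k,n)$ of $\omega$ to the left of $\theta$, and subtract the same quantity for $\tilde\omega$. Let $d_k(\theta)$ be the sum over $n$. Since the areas agree, the sum is locally finite, $d_k'=g_k-\tilde g_k$, and $d_k\cdot(\alpha_k-\tilde\alpha_k)\geq0$.

Suppose that a component $O$ meets none of the three sides. Then $\eta:=(S-\tilde S-y\varphi)1_O$ is Lipschitz and vanishes on the whole boundary. Testing (\ref{EqS}) against it,
\[
\iint|\nabla\eta|^2=\sum_k\int d_k'(\theta)\,\eta(\theta,\pi k)\,d\theta
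=-\sum_k\int d_k\,(\alpha_k-\tilde\alpha_k)\,1_O(\theta,\pi k)\,d\theta\leq0 .
\]
So $\eta\equiv0$, which is absurd.
\end{proof}

\begin{lemma}\label{LemUniq}
Let $\omega,\tilde\omega$ be admissible, with the same areas and a $\tau$-invariant joint law. Then $\omega-\tilde\omega$ is almost surely a real constant.
\end{lemma}
\begin{proof}
It suffices to show that $f(\cdot,0)$ is constant. The conclusion then passes from one strip to the next by analytic continuation between the slits.

Suppose that $f(\cdot,0)$ is nonconstant with positive probability. For $y_0<y_1$, count the passages of $f$ between $\{f<y_0\}$ and $\{f>y_1\}$, in either direction. Let $\mathcal N(L,\varphi)$ be their number along $[0,L]\times\{\varphi\}$, where $L\in\kappa\Z$. By the ergodic theorem we can fix $y_0,y_1$ so that
\[
\varepsilon:=\E\liminf_{L\to\infty}\mathcal N(L,0)/L>0 .
\]

\emph{The passages persist at every height.} Take points of the bottom of $[0,L']\times[0,\varphi]$ lying alternately in the two sets. By Lemma \ref{LemMax}, each is joined within its set to one of the other three sides. Consecutive paths are disjoint, so their endpoints come in the same order. Hence $\mathcal N(L',0)$ is at most $\mathcal N(L',\varphi)+2$ plus the numbers of passages on the two vertical sides. Those numbers are finite, and their laws do not depend on $L'$. Cut the top into pieces of length $L$, divide by $L'$ and let $L'\to\infty$. The ergodic theorem gives
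\begin{equation}\label{Persist}
\varepsilon\leq\frac{1+\E\,\mathcal N(L,\varphi)}L\qquad\text{for all }L\text{ and }\varphi .
\end{equation}

\emph{At great heights there are few.} Let $\varphi_j:=\pi(j+\frac12)$ and
\[
m_j(\theta,y):=\varphi_j^{-1}\partial_\theta\alpha(\theta,\varphi_j+y)\geq0 .
\]
By Lemma \ref{LemMean}, the $m_j$ are tight as random measures on $\R^2$. For a test function $\eta$, (\ref{EqS}) gives
\[
\iint m_j\,\Delta\eta=-\frac1{\varphi_j}\sum_k\int g_k(\theta)\,\partial_\theta^2\eta(\theta,\pi k-\varphi_j)\,d\theta,
\]
which tends to zero in mean, again by Lemma \ref{LemMean}. So every limit in law of $m_j$ is a nonnegative harmonic function on the plane, that is, a random constant. The $m_j$ are harmonic for $|y|<\pi/2$, so the convergence is locally uniform there. The same holds for $\tilde m_j$, and $\partial_\theta^2f(\cdot,\varphi_j)=(m_j-\tilde m_j)(\cdot,0)$. Therefore the uniform distance on $[0,L]$ from $f(\cdot,\varphi_j)$ to the polynomials of degree at most two tends to zero in probability. It follows that $\mathcal N(L,\varphi_j)\leq2$ with probability tending to one.

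During a passage of length $\ell$, the derivative $\partial_\theta f$ reaches the modulus $(y_1-y_0)/\ell$, and the signs alternate. So
\[
(y_1-y_0)\,\frac{(\mathcal N(L,\varphi_j)-1)_+^2}L\leq\int_0^L(m_j+\tilde m_j)(\theta,0)\,d\theta ,
\]
and the right side has mean $4\beta L$. Thus $\mathcal N(L,\varphi_j)$ is bounded in mean square as $j\to\infty$, and $\limsup_j\E\,\mathcal N(L,\varphi_j)\leq2$. By (\ref{Persist}), $\varepsilon\leq3/L$ for every $L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRec}]
The function $\omega^\circ:=\omega-\sigma\zeta$ depends only on $(\xi_l)_{l\neq0}$. So it is admissible, ergodic under $\tau$, and independent of $\zeta$. Take two copies of it which have the same areas and are conditionally independent given them. Their joint law is $\tau$-invariant, so by Lemma \ref{LemUniq} they differ by a real constant. By ergodicity, the empirical distribution of the numbers $\omega^\circ(j\kappa)-\beta(j\kappa)^2$, $j\geq1$, has the same deterministic limit for both copies. Hence the constant is zero. Conditionally independent copies can coincide only if $\omega^\circ=\Omega(A)$ for a measurable $\Omega$, and stationarity shows that $\Omega$ commutes with $\tau$.

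If $\tilde\omega$ is admissible, Lemma \ref{LemUniq} applies to the pair $\tilde\omega$, $\Omega(\tilde A)$. If moreover $\tilde\omega=\tilde\Omega(\tilde A)$ with $\tilde\Omega$ commuting with $\tau$, the constant is a $\tau$-invariant function of $\tilde A$. It is then deterministic, because $\tau$ permutes the independent areas with infinite orbits.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} Z. Ammari and V. Sohinger (2023). Gibbs measures as unique KMS equilibrium states of nonlinear Hamiltonian PDEs. \textit{Revista Matem\'atica Iberoamericana} \textbf{39}.

\bibitem{BD} \'E. Brunet and B. Derrida (2000). Probability distribution of the free energy of a directed polymer in a random medium. \textit{Physical Review E} \textbf{61}, pp. 6789--6801.

\bibitem{CGS} I. Corwin, Y. Gu and E. Sorensen (2024). Periodic Pitman transforms and jointly invariant measures. arXiv:2409.03613.

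\bibitem{DLD} A. De Luca and P. Le Doussal (2026). Free energy distribution for two non-crossing directed polymers on the cylinder. arXiv:2611.23981.

\bibitem{DL} L. Dumaz and C. Labb\'e (2020). Localization of the continuous Anderson Hamiltonian in 1-D. \textit{Probability Theory and Related Fields} \textbf{176}, pp. 353--419.

\bibitem{FM} H. Flaschka and D.W. McLaughlin (1976). Canonically conjugate variables for the Korteweg--de Vries equation and the Toda lattice with periodic boundary conditions. \textit{Progress of Theoretical Physics} \textbf{55}, pp. 438--456.

\bibitem{GK} Y. Gu and T. Komorowski (2024). KPZ on torus: Gaussian fluctuations. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{60}.

\bibitem{KP} T. Kappeler and J. P\"oschel (2003). \textit{KdV \& KAM}, Springer.

\bibitem{Karp} S.N. Karp (2017). Sign variation, the Grassmannian, and total positivity. \textit{Journal of Combinatorial Theory A} \textbf{145}. arXiv:1503.05622.

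\bibitem{KO} R. Kenyon and A. Okounkov (2006). Planar dimers and Harnack curves. \textit{Duke Mathematical Journal} \textbf{131}, pp. 499--524.

\bibitem{KOS} R. Kenyon, A. Okounkov and S. Sheffield (2006). Dimers and amoebae. \textit{Annals of Mathematics} \textbf{163}, pp. 1019--1056.

\bibitem{Krichever} I.M. Krichever (1989). Spectral theory of two-dimensional periodic operators and its applications. \textit{Russian Mathematical Surveys} \textbf{44}, No. 2, pp. 145--225.

\bibitem{MS} J. Mallet-Paret and H.L. Smith (1990). The Poincar\'e--Bendixson theorem for monotone cyclic feedback systems. \textit{Journal of Dynamics and Differential Equations} \textbf{2}, pp. 367--421.

\bibitem{MO} V.A. Marchenko and I.V. Ostrovskii (1975). A characterization of the spectrum of Hill's operator. \textit{Mathematics of the USSR-Sbornik} \textbf{26}, pp. 493--554.

\bibitem{MV} H.P. McKean and K.L. Vaninsky (1997). Cubic Schr\"odinger: the petit canonical ensemble in action-angle variables. \textit{Communications on Pure and Applied Mathematics} \textbf{50}.

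\bibitem{MSK} S. Mu, A.A. Saberi and M. Kardar (2026). A spectral route to directed-polymer glasses. arXiv:2608.03730.

\bibitem{OY} N. O'Connell and M. Yor (2001). Brownian analogues of Burke's theorem. \textit{Stochastic Processes and their Applications} \textbf{96}, pp. 285--304.

\bibitem{Pacheco} C.G. Pacheco (2016). Random eigenvalues from a stochastic heat equation. arXiv preprint.

\bibitem{STS} M.A. Semenov-Tian-Shansky (1983). What is a classical $r$-matrix? \textit{Functional Analysis and its Applications} \textbf{17}, pp. 259--272.

\end{thebibliography}
\end{document}
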